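# The price of unknown layers in multi-layer stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a multi-layer stochastic block model are harder to find when the connectivity patterns of the layers are unknown. We determine how much harder, with the exact constant for low-degree polynomials, when the patterns belong to an arbitrary known class. The number of communities is any fixed integer, the number of layers is unrestricted, and expected degrees are equal within each layer. The answer is a minimum energy $\omega_D$ of the class. Polynomials of degree $D$ detect and estimate the communities uniformly over the class when $\omega_D>1$, and fail when $\omega_D<1$. The optimal statistic averages self-avoiding walks over the energy-minimizing prior, and it generalizes the bias-adjusted sum of squared adjacency matrices. At bounded total signal, the required degree is governed by the number of models in the class that are pairwise below the Kesten–Stigum threshold. The analysis rests on a contraction inequality that holds for every prior on the layers.

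## 1 Introduction

A multi-layer network consists of $L$ graphs on one set of $n$ nodes, such as co-expression graphs of the same genes at successive stages of development. In the multi-layer stochastic block model (SBM), all layers share the same communities, but each layer connects them in its own way. Layers that are too sparse to be useful individually must be combined. The best combination depends on their connectivity patterns, which are usually unknown.

For known patterns, the benchmark is the Kesten–Stigum threshold. It is attained efficiently in a single layer (Massoulié, 2014; Mossel et al., 2018; Abbe and Sandon, 2018), and low-degree polynomials cannot cross it (Hopkins and Steurer, 2017; Bandeira et al., 2021; Kunisky, 2024; Sohn and Wein, 2025). For labelled and multi-layer networks with known parameters, see Heimlicher et al. (2012), Gong et al. (2026) and Li (2026).

For unknown patterns, two cases are understood at the level of rates. Let $\rho$ be the edge density. If all layers are positive definite, the relevant quantity is $n\rho L$ (Bhattacharyya and Chatterjee, 2018; Paul and Chen, 2020). Without positivity, Lei and Lin (2020) showed that a bias-adjusted sum of squares succeeds once $n\rho\sqrt L$ exceeds a logarithmic factor, and they asked whether the loss of $\sqrt L$ is necessary. Lei, Zhang and Zhu (2024) confirmed this for low-degree polynomials, up to logarithms, for two communities and layers of random sign.

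Much of what one knows in practice lies between these cases. Patterns may persist over time, repeat with an unknown period, or be present in only a few layers. The general question is what each such piece of knowledge is worth.

The main contribution of this paper is one formula that answers this question for every class of patterns with equal expected degrees. In Section 2 we attach to the class a convex program with value $\omega_D$, and we build an estimator from its solution. In Section 3 we prove that $\omega_D=1$ is the threshold for degree $D$, for both detection and estimation, whenever $\log n\ll D\ll\sqrt n$. For a single model this is the Kesten–Stigum threshold. For arbitrary signs it replaces the logarithmic gap between the two papers above by an exact constant. For planted partitions with diverging total signal, the same threshold marks the jump from no correlation to consistent recovery.

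The second contribution is the inequality behind the upper bound, given in Section 4. Moments of an overlap are a standard route to low-degree *lower* bounds (Kunisky et al., 2022; Bandeira et al., 2022). A large moment does not in general yield an algorithm, since the associated statistic may have a large variance under the alternative. We show that this obstruction cannot arise from the prior on the layers, however irregular that prior is.

Several ingredients are borrowed. Self-avoiding walks and their evaluation by color coding follow Massoulié (2014), Alon et al. (1995) and Hopkins and Steurer (2017). Gong et al. (2026) weight such walks by their layers when the parameters are known. Our lower bound adapts the argument of Bandeira et al. (2021). Finding a least favorable prior by minimizing a norm is classical in minimax testing (Ingster and Suslina, 2003).

## 2 Community Estimation with Unknown Layers

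The memberships $\theta_1,\dots,\theta_n\in[K]$ are independent with law $\pi$. Given $\theta$, the edges are independent with

$$A_{\ell,ij}\sim{\rm Bernoulli}(\rho_\ell B_{\ell,\theta_i\theta_j}),\qquad 1\le i<j\le n,\quad 1\le \ell\le L. \tag{1}$$

The densities $\rho_\ell\in(0,1)$ are known. Each $B_\ell$ is symmetric with $B_\ell\pi=\mathbf 1$. This is the usual condition that expected degrees do not reveal the communities. The model $x=(\pi,B_1,\dots,B_L)$ is unknown and lies in a known compact class $\mathcal X$. We write $\mathbb E_x$ for expectation under $x$, and $\mathbb E_0$ for the null model in which every $B_\ell=\mathbf 1\mathbf 1^T$.

An estimate $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if

$$\mathbb E_x\max_a\Big|\frac1n\sum_i\hat\sigma_i\big(1\{\theta_i=a\}-\pi_a\big)\Big|$$

is bounded away from zero. An estimate $\hat\theta$ is *consistent* if $\mathbb E_x{\rm err}(\hat\theta)\to0$, where ${\rm err}$ is the proportion of mis-clustered nodes under the best relabeling. Both are required uniformly over $\mathcal X$.

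Our lower bounds concern polynomials $f$ in the edges. We say that $f$ *separates* $\mathcal X$ from the null if $\mathbb E_xf>\mathbb E_0f$ for all $x\in\mathcal X$ and

$$\sup_{x\in\mathcal X}\frac{{\rm Var}_xf+{\rm Var}_0f}{(\mathbb E_xf-\mathbb E_0f)^2}\to0 .$$

For estimation, let $\psi_{ij}=1\{\theta_i=\theta_j\}/\pi_{\theta_i}-1$ and

$${\rm Corr}_D=\sup_{\deg f\le D}\ \inf_{x\in\mathcal X}\ \frac{\mathbb E_x[f\psi_{12}]}{(\mathbb E_xf^2+\mathbb E_0f^2)^{1/2}} .$$

The term $\mathbb E_0f^2$ requires $f$ to remain moderate when there are no communities, as any bounded estimator does. It follows Hopkins and Steurer (2017) and is absent from the criterion of Sohn and Wein (2025).

### 2.1 From known layers to an equilibrium measure

Let $\Pi={\rm diag}(\pi)$. Standardize the data and the signal by

$$Y_{\ell,ij}=\frac{A_{\ell,ij}-\rho_\ell}{\sqrt{n\rho_\ell(1-\rho_\ell)}},\qquad M_\ell=\sqrt{\frac{n\rho_\ell}{1-\rho_\ell}}\;\Pi^{1/2}(B_\ell-\mathbf 1\mathbf 1^T)\Pi^{1/2},$$

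where $Y_\ell$ is symmetric with zero diagonal. The *overlap* of two models is the symmetric matrix

$$R(x,x')=\sum_{\ell=1}^L M_\ell\otimes M'_\ell .$$

The operator norm $\|R(x,x)\|$ is the Kesten–Stigum signal-to-noise ratio of $x$. Let $\Delta_*$ and $\Delta$ be its minimum and maximum over $\mathcal X$.

Fix an even $t$. For a word $w\in[L]^t$, put $M_w=M_{w_1}\cdots M_{w_t}$, and let $\Phi(x)=({\rm tr}\,M_w)_{w\in[L]^t}$. If the model were known to be $x'$, a walk that uses the layers $w_1,\dots,w_t$ would naturally receive the weight ${\rm tr}\,M'_w$. When the truth is $x$, these weights collect the signal

$$\langle\Phi(x),\Phi(x')\rangle={\rm tr}\,R(x,x')^t. \tag{2}$$

Since $x$ is unknown, we average the weights over a probability measure $\mu$ on $\mathcal X$ and use $\Gamma=\int\Phi\,d\mu$.

**Definition 1.** For even $t$, let

$$\omega_t=\min_\mu\Big(\iint{\rm tr}\,R(x,x')^t\,d\mu(x)\,d\mu(x')\Big)^{1/t}. \tag{3}$$

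A minimizer is called an *equilibrium measure*.

By (2), the minimizing $\Gamma$ is the point of the convex hull of $\Phi(\mathcal X)$ closest to the origin, and $\|\Gamma\|^2=\omega_t^t$. Hence $\mu$ is an equilibrium measure if and only if

$$\langle\Gamma,\Phi(x)\rangle\ge\|\Gamma\|^2\quad\text{for every }x\in\mathcal X. \tag{4}$$

This one measure will serve both as the hard prior and as the source of the weights.

### 2.2 The necessity of higher powers

Call $x$ a *planted partition* if $B_\ell=\mathbf 1\mathbf 1^T+\tau_\ell(\Pi^{-1}-\mathbf 1\mathbf 1^T)$ for scalars $\tau_\ell$ of either sign. In all examples we take planted partitions with two equal communities and a common density $\rho$. Put $d=n\rho/(1-\rho)$. Then

$$\omega_t=d\,\min_\mu\|\langle\tau,\tau'\rangle\|_t ,$$

where $\tau,\tau'$ are independent draws from $\mu$ and $\|\cdot\|_t$ is the $L^t$ norm. Below, $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs.

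Suppose that $\tau=\beta\,u\otimes g$, where $g$ is an unknown row of a given Hadamard matrix of order $L/s$ and $u\in\{\pm1\}^s$ is arbitrary. Thus an unknown pattern repeats $s$ times with unknown signs. The uniform measure satisfies (4) with equality, so

$$\omega_t=d\beta^2(L/s)^{1-1/t}\,\|\varepsilon_1+\dots+\varepsilon_s\|_t .$$

For $s=\sqrt L$ the class is too large to enumerate. Squares give $\omega_2=d\beta^2\sqrt L$, just as if the signs were arbitrary. Any fixed $t$ gives $\omega_t\asymp d\beta^2L^{3/4-1/(2t)}$, so higher powers gain a polynomial factor.

### 2.3 Bias-adjusted sum-of-powers spectral clustering

Let $T=mt$. For $w\in[L]^T$, define $\Gamma_w$ as the product of the weights of its $m$ consecutive blocks of length $t$. A walk $\gamma=(\gamma_0,\dots,\gamma_T)$ is a *path* if its nodes are distinct. It is a *cycle* if $T\ge4$ and its only repetition is $\gamma_0=\gamma_T$. Set

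$$F_\gamma=\sum_{w\in[L]^T}\Gamma_w\prod_{s=1}^TY_{w_s,\gamma_{s-1}\gamma_s},\qquad S_{uv}=\sum_{\text{paths }u\to v}F_\gamma,\qquad F=\sum_{\text{cycles}}F_\gamma, \tag{5}$$

with $S_{uu}=0$. We test with $F$, and we cluster the rows of the leading $K-1$ eigenvectors of the symmetric matrix $S$.

Excluding repeated nodes is the bias adjustment. For independent random signs and $T=t=2$, the matrix $S$ is a multiple of the off-diagonal part of $\sum_\ell Y_\ell^2$. This is the statistic of Lei and Lin (2020), applied to centered layers.

## 3 The threshold for community estimation

**Assumption 1.** The number $K\ge2$ is fixed, and there is a fixed $\pi_0>0$ such that $\min_a\pi_a\ge\pi_0$ throughout $\mathcal X$.

The class, the densities and $L$ may depend on $n$ arbitrarily. We fix $\epsilon\in(0,1)$. Unless stated otherwise, the positive constants $c,C$ depend only on $K,\pi_0,\epsilon$.

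At a common density, $\omega_t$ and $\Delta_*$ are both proportional to $d$. The ratio $\Delta_*/\omega_t$ is therefore the *price*, in density, of not knowing the layers. We compute it in three examples.

**Example 1 (Positivity and arbitrary signs).** If $\tau\in[\beta,1]^L$, then $\omega_t=d\beta^2L$ and the price is one. If only $|\tau_\ell|\in[\beta,1]$ is known, the uniform measure on $\{\pm\beta\}^L$ satisfies (4), because $\mathbb E(\sum_\ell\varepsilon_\ell\tau_\ell)^t$ increases with each $\tau_\ell^2$. The $t$th moment of $\sum_\ell\varepsilon_\ell$ lies between $(t-1)!!\,(L-t)^{t/2}$ and $(t-1)!!\,L^{t/2}$ for $t\le L$. Therefore

$$\omega_2=d\beta^2\sqrt L,\qquad \omega_D\sim d\beta^2\sqrt{LD/e}\quad\text{for }1\ll D\ll L .$$

The dependence on $D$ parallels the trade-off known in tensor PCA (Wein et al., 2019).

**Example 2 (Few active layers).** Suppose that $s$ unknown layers have $\tau_\ell=\beta$ and the others have $\tau_\ell=0$. The uniform measure satisfies (4), and $\langle\tau,\tau'\rangle/\beta^2$ is hypergeometric with mean $s^2/L$. For fixed $t$ and $s\ge\sqrt L$, this gives $\omega_t\asymp d\beta^2s^2/L$. At $s=\sqrt L$ the full price $\sqrt L$ is due, although every $B_\ell$ is positive semidefinite.

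**Example 3 (Persistent signs).** Suppose that $\tau\in\{\pm\beta\}^L$ changes sign fewer than $s$ times, and that $2s$ divides $L$. Independent signs on $s$ equal blocks give $\omega_t\le d\beta^2L\sqrt{t/s}$. Conversely, projection onto the vectors that are constant on $2s$ equal blocks retains at least half of $\|\tau\|^2$. Hence $\|\int\tau\tau^Td\mu\|_F\ge\beta^2L/\sqrt{8s}$ for every $\mu$, and $\omega_t\ge\omega_2\ge d\beta^2L/\sqrt{8s}$. For fixed $t$ the price is of order $\sqrt s$.

**Theorem 1.** *Let Assumption 1 hold and let $D$ be even.*

*(a) If $\omega_D\le1-\epsilon$ and $D\le cn$, then no polynomial of degree at most $D$ separates $\mathcal X$ from the null, and ${\rm Corr}_D\le Cn^{-1/2}$.*

*(b) If $\omega_D\ge1+\epsilon$, $D\to\infty$ and $D=o(\sqrt n)$, then a polynomial of degree $D$ separates $\mathcal X$ from the null. If also $D\ge C\log n$, then ${\rm Corr}_D\ge c$ for all large $n$.*

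The polynomials in (b) are $F$ and $S_{12}$ with $t=T=D$. Concatenating shorter blocks gives efficient algorithms. The measure they use depends only on the class and the densities, and the time needed to find it is not counted.

**Theorem 2.** *Under Assumption 1, suppose that $\omega_t\ge(1+\epsilon)(K-1)^{2/t}$ for an even $t=o(\sqrt n)$. For large $n$, each of the following is achieved by a randomized algorithm with at most $Ln^C(6\min\{L,\Delta^2\})^t$ arithmetic operations.*

*(a) Weak recovery.*

*(b) If $\mathcal X$ consists of planted partitions, spectral clustering with*

$$\sup_{x\in\mathcal X}\mathbb E_x{\rm err}(\hat\theta)\le C\Big(\frac1{\omega_t}+\frac{(t+\log n)^2}{n}\Big).$$

*(c) If $\mathcal X$ consists of planted partitions, $\Delta_*\to\infty$ and $L=O(n\Delta_*)$, consistent recovery.*

The running time is polynomial if $t$ is fixed, and also if $\Delta$ is bounded and $t=O(\log n)$. Part (c) does not require $\omega_t$ to diverge, so consistency begins at the threshold itself.

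The threshold also has a combinatorial form. Let $N(r)$ be the supremum of the lengths of lists $x_1,\dots,x_N$ in $\mathcal X$, with repetitions allowed, such that $\|R(x_i,x_j)\|\le r$ for all $i\ne j$.

**Corollary 3 (Packing characterization).** *Under Assumption 1, suppose that $\Delta$ is bounded, and let $c,C$ also depend on this bound.*

*(a) If $N=N(1+\epsilon)$ satisfies $\log N=o(\sqrt n)$, then weak recovery is possible in $L(nN)^C$ operations, and ${\rm Corr}_D\ge c$ for some $D\le C\log(nN)$.*

*(b) The conclusions of Theorem 1(a) hold for all $D\le c\min\{\log N(1-\epsilon),\,n\}$.*

Up to the factors $1\pm\epsilon$, there are thus two possibilities. If the class contains superpolynomially many models that are pairwise below the Kesten–Stigum threshold, logarithmic degree fails. If it contains only polynomially many, a polynomial-time algorithm succeeds. This resembles the statistical query dimension of Blum et al. (1994).

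**Remark 1 (The largest price).** For $t=2$ we have $\sum_\ell\Gamma_{\ell\ell}=\int\sum_\ell{\rm tr}\,M_\ell^2\,d\mu\ge\Delta_*$. By Cauchy–Schwarz, $\omega_2\ge\Delta_*/\sqrt L$. So $\sqrt L$ is the largest order of the price over all classes.

**Remark 2 (Logarithmically many layers are free).** Let $\Delta$ be bounded and $\Delta_*\ge1+2\epsilon$. View $M=(M_\ell)$ as a Euclidean vector. Then $\|M\|^2\le K\Delta$ and $\|R(x,x)-R(x,x')\|\le\|M\|\,\|M-M'\|$, so a volume bound gives $N(1+\epsilon)\le e^{CL}$. For $L=O(\log n)$, the Kesten–Stigum threshold is therefore attained in polynomial time without knowing $\pi$ or any $B_\ell$.

**Remark 3 (Dependent and weighted layers).** Let each node pair instead carry an observation $A_{ij}$ in a finite set, such as an edge history with arbitrary dependence across layers. Suppose that its law given the memberships $a,b$ is $\nu_{ab}=\nu_{ba}$, and that $\sum_b\pi_b\nu_{ab}=\nu$ for all $a$, with $\nu$ known. Take an orthonormal basis $(f_\ell)$ of the centered functions in $L^2(\nu)$, and set

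$$Y_{\ell,ij}=f_\ell(A_{ij})/\sqrt n,\qquad M_{\ell,ab}=\sqrt{n\pi_a\pi_b}\int f_\ell\,d\nu_{ab}.$$

The identities (8) below remain true. Theorem 1 then holds with the same proof, where degree counts the node pairs on which a term depends.

## 4 Moment Inequalities for Layered Walks

In this section $\mu$ is any compactly supported probability measure on $L$-tuples $M'$ of symmetric $K\times K$ matrices. Define $R$, $\Gamma$, $S$ and $F$ as before. The norm $\|\Gamma\|$ always refers to words of length $t$. Fix a true model with tuple $M$, and let

$$Q=\sum_{w\in[L]^t}\Gamma_wM_w,\qquad \lambda=\|Q\|,\qquad \kappa=\big(\lambda^2/\|\Gamma\|^2\big)^{1/t},$$

assuming $Q\ne0$. The matrix $Q$ is the partial trace of $\int R(M,M')^td\mu(M')$ over the second factor, so $Q\succeq0$. Also $Q\sqrt\pi=0$, so ${\rm tr}\,Q\le(K-1)\lambda$. Since ${\rm tr}\,Q=\langle\Gamma,\Phi(x)\rangle$, condition (4) shows that an equilibrium measure has

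$$\kappa\ge\omega_t\,(K-1)^{-2/t}\quad\text{for every }x\in\mathcal X. \tag{6}$$

### 4.1 A contraction inequality

The variance of $S$ involves walks that carry noise on some edges and signal on the others. For a known single layer, each noisy edge costs a factor of one over the signal-to-noise ratio. The next result shows that each noisy edge costs $1/\kappa$ here, although $\Gamma$ has no product structure within a block.

**Theorem 4.** *Let $J\subseteq[T]$, and partition $[T]\setminus J$ into intervals $I_1,\dots,I_p$, which may be adjacent. For unit vectors $y_k,z_k\in\mathbb R^K$, define*

$$G(w_J)=\sum_{w_{[T]\setminus J}}\Gamma_w\prod_{k=1}^p y_k^TM_{w_{I_k}}z_k .$$

*Then $\sum_{w_J}G(w_J)^2\le K^{12p}\lambda^{2m}\kappa^{-|J|}$.*

The constant depends on the number of intervals and not on their lengths. This is why the threshold is sharp.

### 4.2 Paths and cycles

Let $\phi_i=\pi_{\theta_i}^{-1/2}e_{\theta_i}-\sqrt\pi\in\mathbb R^K$, so that $\psi_{ij}=\phi_i^T\phi_j$.

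**Theorem 5.** *Under Assumption 1, suppose that $\kappa\ge1+\epsilon$ and $T\le c\sqrt n$.*

*(a) For $u\neq v$, we have $\bar S_{uv}:=\mathbb E_x[S_{uv}\mid\theta_u,\theta_v]=\alpha n^{-1}\phi_u^TQ^m\phi_v$, where $\alpha=\prod_{i=2}^T(1-i/n)\ge1/2$. Moreover*

$$\mathbb E_x(S_{uv}-\bar S_{uv})^2\le\frac{C\lambda^{2m}}{n^2}\Big(\frac1\kappa+\frac{T^2}n+\frac n{\kappa^T}\Big),\qquad \mathbb E_0S_{uv}^2\le\frac{\lambda^{2m}}{n\kappa^T}. \tag{7}$$

*(b) If $T\ge4$, then $\mathbb E_0F=0$, $\mathbb E_xF\ge\lambda^m/2$, and*

$${\rm Var}_xF+{\rm Var}_0F\le C\lambda^{2m}\big(T\kappa^{-T}+T^2/n\big).$$

## 5 Discussion

Two questions remain open. The first is consistency beyond planted partitions. Theorem 1 identifies when some community structure becomes visible. In a general class, different splits of the communities can have different prices, as when one split has known signs and another does not. A complete answer should involve a sequence of energies, each relative to the structure already found. Unequal expected degrees would naturally be treated in the same way.

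The second concerns the model of computation. Theorem 1(a) is a theorem about polynomials, and it is only evidence about other algorithms. For classes with exact algebraic structure, other methods may do better. It would be useful to know for which classes hardness below $\omega_D=1$ follows by reduction from a standard average-case assumption.

## References

Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.* 71.

Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. *J. ACM* 42.

Bandeira, A., Banks, J., Kunisky, D., Moore, C. and Wein, A. (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

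Bhattacharyya, S. and Chatterjee, S. (2018). Spectral clustering for multiple sparse networks: I. arXiv:1805.10594.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Heimlicher, S., Lelarge, M. and Massoulié, L. (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.

Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kunisky, D. (2024). Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.

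Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Lei, J. and Lin, K. Z. (2020). Bias-adjusted spectral clustering in multi-layer stochastic block models. arXiv:2003.08222.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* 52.

Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Paul, S. and Chen, Y. (2020). Spectral and matrix factorization methods for consistent community detection in multi-layer networks. *Ann. Statist.* 48.

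Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

Yu, Y., Wang, T. and Samworth, R. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

## A Proofs for the moment inequalities

**Notation.** Let $P=I-\sqrt\pi\sqrt\pi^T$. Then $\mathbb E\phi_i=0$, $\mathbb E\phi_i\phi_i^T=P$, $\|\phi_i\|^2\le1/\pi_0$ and $M_\ell P=M_\ell$. Given $\theta$, the vectors $Y_{ij}=(Y_{\ell,ij})_\ell$ are independent, with

$$\mathbb E_x[Y_{\ell,ij}\mid\theta]=\frac{\phi_i^TM_\ell\phi_j}n,\qquad{\rm Cov}_x(Y_{ij}\mid\theta)=\frac{V(\theta_i,\theta_j)}n,\qquad\sum_b\pi_bV(a,b)\preceq I. \tag{8}$$

Indeed, $V(a,b)$ is diagonal with entries $B_{\ell,ab}(1-\rho_\ell B_{\ell,ab})/(1-\rho_\ell)$, and $\sum_b\pi_bB_{\ell,ab}^2\ge1$. In particular $V(a,b)\preceq I/\pi_0$.

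### A.1 Proof of Theorem 4

*Step 1: One block.* Let $m=1$ and $h=|J|$. Write $\Gamma_w=\int{\rm tr}\,M'_w\,d\mu(M')$ and sum over the letters outside $J$. Then $G(w_J)$ is the integral of the trace of an ordered product. A position $s\in J$ contributes the factor $M'_{w_s}$. An interval $I_k$ contributes

$$N_k(M')=(y_k^T\otimes I)\,R(M,M')^{|I_k|}\,(z_k\otimes I),$$

whose norm is at most $\|R(M,M')\|^{|I_k|}$.

Square this expression using an independent copy $M''$ and the identity ${\rm tr}X\,{\rm tr}X'={\rm tr}(X\otimes X')$. Summing over $w_J$ puts $R(M',M'')$ at each position of $J$, and $N_k(M')\otimes N_k(M'')$ at each interval. Hence

$$\sum_{w_J}G(w_J)^2\le K^2\iint\|R(M',M'')\|^h\big(\|R(M,M')\|\,\|R(M,M'')\|\big)^{t-h}d\mu\,d\mu .$$

Since $t$ is even, $\|R\|^t\le{\rm tr}\,R^t$. Hölder's inequality with exponents $t/h$ and $t/(t-h)$ now gives

$$\sum_{w_J}G(w_J)^2\le K^2\,\|\Gamma\|^{2h/t}({\rm tr}\,Q)^{2-2h/t}\le K^4\lambda^2\kappa^{-h}. \tag{9}$$

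*Step 2: Several blocks.* Wherever an interval crosses a boundary between blocks, insert $I=\sum_ae_ae_a^T$. This writes $G$ as a matrix product $G_1\cdots G_m$. The factor $G_b$ has at most $K$ rows and columns, and it depends only on the $h_b$ letters of $w_J$ in block $b$. Each of its entries has the form treated in Step 1. We have

$$\sum_{w_J}G^2\le\prod_b\sum\|G_b\|^2,$$

where each inner sum runs over the letters of its own block. There are three kinds of block.

- If the block lies in $J$, its sum is $\|\Gamma\|^2=\lambda^2\kappa^{-t}$.
- If it lies in a single interval, then $G_b$ is $Q$, possibly multiplied by unit vectors. Its sum is at most $\lambda^2$.
- Any other block contains an end of an interval, so there are at most $2p$ of them. By (9), its sum is at most $K^6\lambda^2\kappa^{-h_b}$.

Multiplying these bounds proves the theorem. ∎

### A.2 Pairs of walks

**Lemma 6.** *Let $\gamma,\gamma'$ be paths or cycles, and let $g$ be a function of the memberships of their end nodes with $|g|\le1$. Then $\mathbb E_x[gF_\gamma F_{\gamma'}]=\sum_HW_H$, where $H$ ranges over the sets of common edges and*

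$$|W_H|\le C^{k+1}n^{h-2T}\lambda^{2m}\kappa^{-h}. \tag{10}$$

*Here $h=|H|$, and $k$ is the number of components of the graph whose nodes are all the common nodes and whose edge set is $H$.*

*Proof.* Condition on $\theta$. On each common edge, write the second moment as the covariance plus the product of the means. Let $W_H$ be the expectation of the term that takes the covariance exactly on $H$.

Cut the remaining edges of $\gamma$ at every common node. This leaves at most $k+1$ intervals, whose interior nodes belong only to $\gamma$. Average over the memberships of these interior nodes. By (8) and $M_\ell P=M_\ell$, an interval $I$ from $i$ to $i'$ becomes $n^{-|I|}\phi_i^TM_{w_I}\phi_{i'}$. Doing the same for $\gamma'$ gives

$$W_H=n^{h-2T}\,\mathbb E[g\,G^T\mathbf VG'],\qquad\mathbf V=\bigotimes_{\{i,i'\}\in H}V(\theta_i,\theta_{i'}).$$

The vectors $G,G'$ are indexed by $[L]^H$. They have the form in Theorem 4, with the vectors $\phi_i$ in place of unit vectors. So each has squared norm at most $C^{k+1}\lambda^{2m}\kappa^{-h}$, and each takes at most $K^{2(k+1)}$ values as $\theta$ varies.

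Since $\mathbf V\succeq0$, we have $2|G^T\mathbf VG'|\le G^T\mathbf VG+G'^T\mathbf VG'$. Bound each quadratic form by its sum over all possible values of the vector. It remains to show that $\mathbb E\mathbf V\preceq I/\pi_0$. If $H$ is a forest, averaging over one leaf at a time gives $\mathbb E\mathbf V\preceq I$ by (8). Otherwise $H$ is a cycle, and we first bound one factor by $I/\pi_0$. ∎

### A.3 Proof of Theorem 5

*Part (a).* A path from $u$ to $v$ has conditional mean $n^{-T}\phi_u^TQ^m\phi_v$, and there are $\alpha n^{T-1}$ such paths. This gives $\bar S_{uv}$. For the second moment we sum over the triples $(\gamma,\gamma',H)$ in Lemma 6.

If $k=1$, then $H$ connects $u$ to $v$, so $\gamma=\gamma'$ and $h=T$. These triples contribute at most $C\lambda^{2m}\kappa^{-T}/n$.

If $k\ge2$, the components are paths with $h_1,\dots,h_k\ge0$ edges. The two walks have $h+k$ common nodes, so their union has $2T-h-k$ nodes other than $u,v$. A triple is determined by the lengths $h_i$, by the names of these nodes, and by the positions and relative orientation of each component that avoids $u$ and $v$. There are at most $2T^2$ choices for each such component. By (10), the triples with given $h_1,\dots,h_k$ contribute in absolute value at most

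$$C^{k+1}(2T^2)^{k-2}\,n^{-k}\lambda^{2m}\kappa^{-(h_1+\dots+h_k)} .$$

Now $\sum_{h\ge0}\kappa^{-h}\le1+1/\epsilon$ and $T^2/n$ is small. The terms with $k\ge3$ therefore total at most $C\lambda^{2m}T^2/n^3$. Those with $k=2$ and $h\ge1$ total at most $C\lambda^{2m}/(n^2\kappa)$.

If $k=2$ and $h=0$, the paths are internally disjoint, and hence independent given $\theta_u,\theta_v$. Each such term equals $n^{-2T}\mathbb E(\phi_u^TQ^m\phi_v)^2$, so together they are at most $\mathbb E\bar S_{uv}^2$. This proves the first bound in (7). The same count shows that

$$\sum_{\gamma,\gamma':\,u\to v}|\mathbb E_xF_\gamma F_{\gamma'}|\le C\lambda^{2m}n^{-2}(1+n\kappa^{-T}). \tag{11}$$

Under the null, walks with different edge sets are uncorrelated, and $\mathbb E_0F_\gamma^2=n^{-T}\|\Gamma\|^{2m}=n^{-T}\lambda^{2m}\kappa^{-T}$. This gives the second bound in (7).

*Part (b).* Each cycle has mean $n^{-T}{\rm tr}\,Q^m\ge n^{-T}\lambda^m$, and there are at least $n^T/2$ cycles. Pairs of cycles with no common node contribute at most $(\mathbb E_xF)^2$ to the second moment.

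There are at most $2Tn^T$ triples in which $H$ is a whole cycle, and they contribute at most $CT\lambda^{2m}\kappa^{-T}$. In all remaining triples the $k\ge1$ components are paths, and the union has $2T-h-k$ nodes. Counting as in (a), they contribute at most

$$C\lambda^{2m}\sum_{k\ge1}(CT^2/n)^k\le C\lambda^{2m}T^2/n .$$

Under the null each $F_\gamma$ is centered, and it is correlated only with the $2T$ cycles on the same edges. Hence ${\rm Var}_0F\le2T\lambda^{2m}\kappa^{-T}$. ∎

## B Proof of the threshold

**Proof of Theorem 1(b).** Take an equilibrium measure with $t=T=D$. By (6), $\kappa\ge1+\epsilon/2$ for all $x$ once $D$ is large. Theorem 5(b) then shows that $F$ separates.

If $D\ge C\log n$, then $n\kappa^{-D}\le1$. Theorem 5(a) gives

$$\mathbb E_x[S_{12}\psi_{12}]=\frac{\alpha\,{\rm tr}\,Q}n\ge\frac\lambda{2n},\qquad\mathbb E_xS_{12}^2+\mathbb E_0S_{12}^2\le\frac{C\lambda^2}{n^2}.$$

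Thus ${\rm Corr}_D\ge c$. ∎

**Proof of Theorem 1(a).** Draw $x$ from an equilibrium measure of order $D$, and then draw $\theta$ and the edges. Primes denote an independent copy. The only property of the measure that we use is

$$\mathbb E\|R(x,x')\|^k\le(1-\epsilon)^k\quad\text{for }k\le D, \tag{12}$$

which follows from Jensen's inequality.

*Step 1: Reduction to the overlap.* For a set $\mathcal E$ of triples $(\ell,i,j)$ with $i<j$, let $\chi_{\mathcal E}=\prod_{e\in\mathcal E}\sqrt n\,Y_e$. Those with $|\mathcal E|\le D$ form an orthonormal basis, under the null, of the polynomials of degree at most $D$.

Define $Z_{\ell ij}=\phi_i^TM_\ell\phi_j/\sqrt n$ for all $(\ell,i,j)\in[L]\times[n]^2$. Given $(x,\theta)$, the mean of $\chi_{\mathcal E}$ is $\prod_{e\in\mathcal E}Z_e$. If $|\mathcal E|=k$, this product occupies $2^kk!$ entries of $Z^{\otimes k}$. For any function $g$ of $(x,\theta)$ and any $f$ of degree at most $D$, Cauchy–Schwarz therefore gives

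$$(\mathbb E[fg])^2\le\mathbb E_0f^2\cdot\mathcal A(g),\qquad\mathcal A(g)=\sum_{k\le D}\frac{\|\mathbb E\,gZ^{\otimes k}\|^2}{2^kk!}=\sum_{k\le D}\frac{\mathbb E[gg'\langle Z,Z'\rangle^k]}{2^kk!}. \tag{13}$$

Let $\xi=n^{-1/2}\sum_i\phi_i\otimes\phi'_i$ and $\zeta=\|\xi\|^2/2$. Then $\langle Z,Z'\rangle=\xi^TR(x,x')\xi$ and $\sum_{i,j}\psi_{ij}\psi'_{ij}=2n\zeta$. The numbers $\mathcal A(\psi_{ij})$ are nonnegative, and they are equal for all $i\ne j$. Consequently

$$\mathcal A(1)\le\sum_{k\le D}\frac{\mathbb E[\|R\|^k\zeta^k]}{k!},\qquad\mathcal A(\psi_{12})\le\frac2{n-1}\sum_{k\le D}\frac{\mathbb E[\|R\|^k\zeta^{k+1}]}{k!}. \tag{14}$$

*Step 2: Moments of $\zeta$.* Condition on $x,x'$. The summands of $\sqrt n\,\xi$ are independent and centered. They have norm at most $1/\pi_0$ and covariance at most $I$. Choose $\delta$ with $(1+\delta)^2=1+\epsilon$. Take a finite set of unit vectors $v\in\mathbb R^{K^2}$ such that $\max_v\langle v,\xi\rangle\ge(1+\delta)^{-1/2}\|\xi\|$ for every $\xi$. Bernstein's inequality and a union bound give

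$$\mathbb P(\zeta\ge z)\le C\exp\Big(-\frac{z}{(1+\delta)(1+C\sqrt{z/n})}\Big).$$

For $z\le c_1n$ this is at most $Ce^{-z/(1+\epsilon)}$. Since $\zeta\le Cn$, the probability is also at most $Ce^{-2c_2z}$ for every $z$. Hence

$$\mathbb P(\zeta\ge z)\le Ce^{-z/(1+\epsilon)}+Ce^{-c_1c_2n}e^{-c_2z}.$$

Integrating, we obtain $\mathbb E[\zeta^k\mid x,x']\le C\,k!\,(1+\epsilon)^k$ for $k\le cn+1$.

*Step 3: Conclusion.* By (12) and (14),

$$\mathcal A(1)\le C\sum_k(1-\epsilon^2)^k\le C,\qquad\mathcal A(\psi_{12})\le\frac Cn\sum_k(k+1)(1-\epsilon^2)^k\le\frac Cn .$$

Apply (13) to $f-\mathbb E_0f$ with $g=1$. Some $x\in\mathcal X$ then has $\mathbb E_xf-\mathbb E_0f\le C({\rm Var}_0f)^{1/2}$, which rules out separation. Taking $g=\psi_{12}$, some $x$ has $\mathbb E_x[f\psi_{12}]\le C(\mathbb E_0f^2/n)^{1/2}$. ∎

## C Proofs for bias-adjusted sum-of-powers spectral clustering

### C.1 Proof of Theorem 2

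*Step 1: A measure with few atoms.* By Carathéodory's theorem, some equilibrium measure has at most $L^t+1$ atoms.

Alternatively, we use Maurey's sampling argument. Let $\delta=\epsilon/8$ and $q=\lceil K^4\Delta^{2t}/\delta^2\rceil$. We have $\|\Phi(x)\|\le K\Delta^{t/2}$ for all $x$, and $1\le\|\Gamma\|\le K\Delta^{t/2}$. Some sample of $q$ points from the equilibrium measure has an average $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le K\Delta^{t/2}/\sqrt q$. Then $\langle\hat\Gamma,\Phi(x)\rangle\ge(1-\delta)\omega_t^t$ for all $x$, and $\|\hat\Gamma\|\le(1+\delta)\|\Gamma\|$.

Taking the smaller of the two measures, we have $q\le C\min\{L,\Delta^2\}^t$ atoms and

$$\kappa\ge(1-\epsilon/4)\,\omega_t(K-1)^{-2/t}\ge1+\epsilon/2\quad\text{for all }x.$$

Let $T$ be the least multiple of $t$ with $(1+\epsilon/2)^T\ge n^2$. Then $T\le t+C\log n$.

*Step 2: Color coding.* Color the nodes independently and uniformly with $T+1$ colors. A path receives distinct colors with probability $p_T\ge e^{-T-1}$.

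The sums of $F_\gamma$ over such paths are computed by dynamic programming. Keep one $K\times K$ matrix for each starting node, current node, set of used colors and atom $M'$. A step from $i$ to $i'$ multiplies it by $\sum_\ell Y_{\ell,ii'}M'_\ell$. At the end of a block, take traces, average over the atoms, and restart from that multiple of the identity. The cost is $O(2^TqLn^3)$.

Average over $\lceil n/p_T\rceil$ colorings and divide by $p_T$. The result is $\tilde S_{uv}=\sum_\gamma z_\gamma F_\gamma$, where the $z_\gamma$ are independent of the data, with mean one and variance at most $1/n$. By (11),

$$\mathbb E(\tilde S_{uv}-S_{uv})^2\le C\lambda^{2m}/n^3. \tag{15}$$

Since $2e<6$, the total cost is as stated.

*Step 3: Part (a).* Write $\Psi=(\psi_{ij})=\sum_a\varphi_a\varphi_a^T$, where $\varphi_{a,i}=(1\{\theta_i=a\}-\pi_a)/\sqrt{\pi_a}$. Theorem 5 and (15) give $\mathbb E\langle\tilde S,\Psi\rangle\ge cn\lambda^m$ and $\mathbb E\|\tilde S\|_F^2\le C\lambda^{2m}$.

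By Cauchy–Schwarz, the bounded variable $\langle\tilde S,\Psi\rangle/(n\|\tilde S\|_F)$ has second moment at least $c$. So with probability at least $c$, we have $\tilde S\neq0$ and $\|\tilde S\varphi_a\|\ge c\sqrt n\|\tilde S\|_F$ for some $a$. Condition on such an outcome.

Let $y=\sqrt n\,\tilde Sg/\|\tilde S\|_F$ for a standard Gaussian vector $g$. Then $\mathbb E|\langle y,\varphi_a\rangle|\ge c_1n$ and $\mathbb E\|y\|^2=n$. Let $\bar y$ be $y$ clipped to $[-b,b]$. Since $|y_i-\bar y_i|\le y_i^2/b$, a large constant $b$ gives $\mathbb E|\langle\bar y,\varphi_a\rangle|\ge c_1n/2$. Output independent signs $\hat\sigma_i$ with means $\bar y_i/b$. By Jensen's inequality, $\mathbb E|\langle\hat\sigma,\varphi_a\rangle|\ge c_1n/(2b)$. This proves weak recovery.

*Step 4: Part (b).* For a planted partition, $M_\ell=\eta_\ell P$ with scalars $\eta_\ell$, so $Q=\lambda P$. By (7) and (15), the matrix $E=\tilde S/(\alpha\lambda^m)-\Psi/n$ satisfies

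$$\mathbb E\|E\|_F^2\le C(1/\kappa+T^2/n). \tag{16}$$

Outside an event of probability $Ce^{-cn}$, all communities have at least $cn$ nodes, and $\Psi/n$ has $K-1$ nonzero eigenvalues, all in $[1/2,2]$. Its eigenvector matrix $U$ then has $K$ distinct rows, at mutual distance at least $c/\sqrt n$.

Let $\hat U$ hold the leading $K-1$ eigenvectors of $\tilde S$. The Davis–Kahan theorem (Yu et al., 2015, Theorem 2) gives $\|\hat UO-U\|_F\le C\|E\|_F$ for an orthogonal $O$. By Lei and Rinaldo (2015, Lemma 5.3), a constant-factor $K$-means solution mis-clusters at most $Cn\|\hat UO-U\|_F^2$ nodes, provided that this number is below every community size. Otherwise the same bound holds trivially with a larger $C$. Thus ${\rm err}(\hat\theta)\le C\|E\|_F^2$, and (b) follows from $\kappa\ge c\,\omega_t$.

*Step 5: Part (c).* We estimate $\eta=(\eta_\ell)$ and then use it to aggregate fresh edges. Note that $\|\eta\|^2\ge\Delta_*$. All bounds below are uniform in $x$.

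Split the nodes into $V_0,V_1,V_2$ with $|V_1|=|V_2|=\lfloor\epsilon n/8\rfloor$. Passing to $n'$ nodes multiplies $R$ and $\omega_t$ by $n'/n$. So for $u<v$ in $V_1$, the subnetwork on $V_0\cup\{u,v\}$ satisfies the hypothesis of the theorem with $\epsilon/2$. Compute $\tilde S_{uv}$ in that subnetwork, let $\lambda,m,T$ refer to it, and put

$$\Sigma=\frac1n\sum_{u<v\in V_1}\tilde S_{uv}\psi_{uv}.$$

Then $\mathbb E\Sigma\ge c\lambda^m$ and $\sum\tilde S_{uv}^2=O_P(\lambda^{2m})$.

We claim that $\Sigma$ concentrates. For disjoint pairs $\{u,v\}$ and $\{u',v'\}$, apply Lemma 6 with $g=\pi_0^2\psi_{uv}\psi_{u'v'}$. Disjoint paths contribute at most the product of the means. Intersecting paths have $2T-2-h-k$ interior nodes in their union, with $k\ge1$. The count in A.3 therefore gives

$${\rm Cov}(S_{uv}\psi_{uv},S_{u'v'}\psi_{u'v'})\le C\lambda^{2m}T^2/n^3 .$$

Each of the other $O(n^3)$ covariances is at most $C\lambda^{2m}/n^2$. Together with (15), this gives ${\rm Var}\,\Sigma\le C\lambda^{2m}T^2/n$. Hence $\Sigma\ge c\lambda^m$ with probability tending to one.

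The edges inside $V_1$ have not been used. Let $\hat\eta_\ell=\sum_{u<v\in V_1}\tilde S_{uv}Y_{\ell,uv}$. By (8), $\hat\eta=\Sigma\eta+z$, where $z$ is conditionally centered with covariance at most $Cn^{-1}(\sum\tilde S_{uv}^2)I$. Thus

$$\langle z,\eta\rangle=O_P(\lambda^m\|\eta\|/\sqrt n),\qquad\|z\|=O_P(\lambda^m\sqrt{L/n})=O_P(\lambda^m\|\eta\|).$$

It follows that the unit vector $\hat e=\hat\eta/\|\hat\eta\|$ satisfies $\langle\hat e,\eta\rangle\to\infty$ in probability.

The subnetwork on $V_2$ is independent of $\hat e$. Apply Steps 2 and 4 to it, with $t=2$ and with $\mu$ the point mass at the tuple $(\hat e_\ell\,e_1e_1^T)_\ell$. Then $\|\Gamma\|=1$ and $\kappa=(|V_2|/n)\langle\hat e,\eta\rangle^2\to\infty$. By (16), the set $V_2$ is clustered consistently.

Finally, assign each $i\notin V_2$ to the cluster over which the average of $\sum_\ell\hat e_\ell Y_{\ell,ij}$ is largest. These edges are also unused. With probability tending to one, the clusters have size at least $cn$, and the conditional mean of the correct average exceeds each of the others by at least $\langle\hat e,\eta\rangle/(2n)$. Each average has conditional variance at most $C/n^2$. By Chebyshev's inequality, $i$ is misassigned with conditional probability at most $C/\langle\hat e,\eta\rangle^2\to0$. ∎

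### C.2 Proof of Corollary 3

*Part (a).* Let $r=1+\epsilon$. Draw $s$ independent models from any measure on $\mathcal X$, and join two of them if their overlap has norm greater than $r$. This graph has no independent set of size greater than $N$. By Turán's theorem it has at least $s(s/N-1)/2$ edges. Taking expectations and letting $s\to\infty$ gives $\mathbb P(\|R\|>r)\ge1/N$. Hence

$$\omega_t\ge(1+\epsilon)N^{-1/t}.$$

Choose an even $t\le C\log(2N)$ with $(K^2N)^{1/t}\le1+\epsilon/3$. Then Theorem 2(a) applies with $\epsilon/2$, and its cost is at most $L(nN)^C$. Likewise, Theorem 1(b) applies when $D$ is a large multiple of $\log(nN)$.

*Part (b).* Cauchy–Schwarz in (2), with $t\to\infty$, gives $\|R(x,x')\|\le\Delta$ for all $x,x'$. Take the uniform measure on a list of $N\ge e^{D/c}$ models whose pairwise overlaps have norm at most $1-\epsilon$. For small $c$,

$$(\mathbb E\|R\|^D)^{1/D}\le1-\epsilon+\Delta N^{-1/D}\le1-\epsilon/2 .$$

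So (12) holds with $\epsilon/2$, and the proof of Theorem 1(a) applies. ∎
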